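# POLYNOMIAL-TIME AFFINE EQUIVARIANT ESTIMATORS WITH THE BEST POSSIBLE BREAKDOWN POINT AGAINST A FIXED NUMBER OF OUTLIER CLUSTERS, AT ALMOST EVERY SAMPLE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sample mean and covariance matrix are affine equivariant and cheap to compute, but one outlier can ruin them. The classical high breakdown estimators repair this at a cost that, with known algorithms, is exponential in the dimension. We show that the cost can be avoided when the outliers form a fixed number $k$ of clusters of bounded diameter, with arbitrary positions and internal arrangement. For $n\ge d+2k$ points in $\mathbb R^d$, no affine equivariant estimator of location and scatter has a breakdown point above $\min\{\lfloor (n+1)/2\rfloor,\,n-d-k\}/n$ against such contamination. We construct one that attains this value at every sample outside a proper algebraic set. It is computed exactly and deterministically with $n^{O(k)}$ arithmetic operations and comparisons, whatever the dimension and the size of the outliers. For $n\ge 2(d+k)$ the value is that of the univariate median. The estimator finds revealing projections by lattice reduction. It may depend on the order of the observations, and the bound we prove on its bias is exponentially large.

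*Key words and phrases:* Affine equivariance, breakdown point, clustered outliers, lattice reduction, polynomial time, projection pursuit.

## 1. Introduction

An estimator of the center of a data cloud should resist outliers, should not depend on the choice of coordinates, and should be computable. On the line the median meets all three demands. In high dimension any two are easy to meet, and the difficulty is to have the third as well.

Let $X^n=(X_1,\dots,X_n)$ be a sample in $\mathbb R^d$. A location estimator $T$ and a scatter estimator $V$ are *affine equivariant* if $T(BX^n+b)=BT(X^n)+b$ and $V(BX^n+b)=BV(X^n)B'$ for all nonsingular $B$ and all $b$. The *replacement breakdown point* (RBP) of Donoho and Huber (1983) is the least fraction of the sample whose replacement can make $T$ unbounded, or drive an eigenvalue of $V$ to zero or infinity. It is at most $\lfloor (n+1)/2\rfloor/n$ for location (Lopuhaä and Rousseeuw (1991)) and $\lfloor (n-d+1)/2\rfloor/n$ for scatter (Davies (1987)). Suitable versions of the estimators of Stahel (1981), Donoho (1982) and Rousseeuw (1985) reach the second value; see also Tyler (1994).

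The known exact algorithms for these estimators are exponential in $d$, and several of the underlying problems are NP-hard (Bernholt (2006)). Subsampling has the same defect: with $m$ outliers, a random set of $d+1$ points is clean with probability at most $(1-m/n)^{d+1}$. Fast alternatives give up equivariance (Hubert, Rousseeuw and Verdonck (2012)) or rely on local search over directions (Peña and Prieto (2001)). Polynomial-time methods with affine invariant error bounds exist for normal and similar populations, but need at least of order $d^2$ observations (Diakonikolas et al. (2019), Ivkov and Kothari (2022)).

The customary test for all these methods is contamination by distant clusters; see Maronna and Yohai (1995) and Rocke and Woodruff (1996). Zuo (2004) built this test into the definition of breakdown, confining the outliers to one site or one bounded ball. In that sense, which is weaker than the usual one (Rousseeuw (2005)), he obtained a projection median with breakdown point $\lfloor (n+1)/2\rfloor/n$. He pointed to samples as small as $n=5d$ as the place where the gain matters, and suggested that exact computation is feasible in high dimension.

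His algorithm, however, is given for $d=2$. His theorem also requires every majority of the sample to have a member interior to its convex hull. For standard normal data with $n$ polynomial in $d\to\infty$ this fails with probability tending to one, since $X_i'X_i>X_i'X_j$ for all $i\ne j$ and every point is a vertex. What, then, is the best breakdown point against one cluster, or several, when $n$ is a small multiple of $d$? Can it be attained in time polynomial in both $n$ and $d$?

To make the questions precise, let $\mathcal N_k(X^n,m,R)$ be the set of samples obtained from $X^n$ by replacing at most $m$ points with points that can be split into at most $k$ groups, each of diameter at most $R$. The *$k$-cluster breakdown point* is

$$\mathrm{RBP}_k(T,X^n)=\min\Big\{\frac mn:\ \sup_{Y^n\in\mathcal N_k(X^n,m,R)}\|T(Y^n)\|=\infty\ \text{ for some }R<\infty\Big\}.$$

For a pair $(T,V)$, replace $\|T\|$ by $\|T\|+\lambda_{\max}(V)+1/\lambda_{\min}(V)$. The case $k=1$ is Zuo's bounded ball model, and $k=n$ gives the usual RBP. The outliers may depend on $X^n$ in any way, and the estimator is not told $m$ or $R$.

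We answer both questions for pairs $(T,V)$, at almost every sample. If $n\ge d+2k$, the best value is $\min\{\lfloor (n+1)/2\rfloor,n-d-k\}/n$, and it is attained with $n^{O(k)}$ operations. If $n\ge 2(d+k)$, the location component is also optimal on its own. To our knowledge, even for $k=1$, no affine equivariant estimator was known to combine polynomial running time with a breakdown point bounded away from zero at typical samples of size proportional to $d$.

The closest earlier work is by Zadik, Song, Wein and Bruna (2022) and Diakonikolas and Kane (2022). Building on the approach of Lagarias and Odlyzko (1985), they use lattice reduction to recover a hidden discrete projection of otherwise normal data. For $k=1$ our search for a projection is essentially their device. Here, however, nearly half of the points are chosen by an adversary, and the cluster positions are unknown real vectors of unrelated magnitudes. We eliminate the positions by taking minors as unknowns, an idea also used in rank-metric decoding (Bardet et al. (2020)). The main task is to show that whichever short vector the reduction returns, it exposes an outlier.

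Section 2 gives the upper bound, the estimators and their breakdown properties. Section 3 treats computation. Proofs are collected in the Appendix.

## 2. Lattice-based Location and Scatter Estimators

### 2.1. Limits on the breakdown point

The arguments of Lopuhaä and Rousseeuw (1991) and Davies (1987) adapt to clusters as follows.

**Theorem 2.1.** *Let $(T,V)$ be affine equivariant and $X^n$ any sample. Then $\mathrm{RBP}_k(T,X^n)\le\lfloor (n+1)/2\rfloor/n$. If $n\ge d+2k$, then*

$$\mathrm{RBP}_k((T,V),X^n)\le\frac1n\min\Big\{\Big\lfloor\frac{n+1}2\Big\rfloor,\ n-d-k\Big\}.\tag{1}$$

From now on $n\ge d+k+1$, and

$$h=\max\{\lfloor n/2\rfloor+1,\ d+k+1\},\qquad M=8^{n^k}.$$

The right side of (1) is $(n-h+1)/n$, so the goal is to withstand $n-h$ replacements.

### 2.2. Projections that take few values

Let $Y^n$ be the observed data and $A\subset\{1,\dots,n\}$. Let $N_A$ be the space of *contrasts* on $A$, the vectors in $\mathbb R^n$ that are supported on $A$ and sum to zero. The contrasts $e_p-e_q$, $p,q\in A$, are called *elementary*. Put

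$$K_A=\Big\{a\in N_A:\ \sum_p a_pY_p=0\Big\},$$

and let $Q_A$ be the orthogonal projector onto $K_A$. Both are affine invariant. For scores $z=(z_p)$,

$$\|Q_Az\|^2=\min_{u\in\mathbb R^d,\ c\in\mathbb R}\ \sum_{p\in A}(z_p-u'Y_p-c)^2,$$

which measures how far the scores are from being a projection of the data.

Suppose the outliers form clusters $C_1,\dots,C_j$, one of them very distant. After rescaling, the projection towards the farthest is close to a combination $\sum_i\theta_i1_{C_i}$ of their indicator vectors. When $j=1$ we therefore look for a short integer vector nearly annihilated by $Q_A$. When $j>1$ the $\theta_i$ are unknown real numbers. But the vectors $Q_A1_{C_i}$ are nearly dependent, and this is a linear condition on the $j\times j$ minors of the indicator matrix, which are integers.

We use the following language. A *$j$-form* on $N_A$ is an alternating $j$-linear function $w$ of contrasts. It is *integer* if its values at elementary contrasts are integers. Its *height* $|w|$ is the largest modulus of those values. For a subspace $K\subset N_A$ with orthonormal basis $(v_i)$, let

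$$\|w\|_K^2=\sum_{i_1<\dots<i_j}w(v_{i_1},\dots,v_{i_j})^2.$$

This does not depend on the basis and increases with $K$. A 0-form is a number, and both sizes are then its modulus. A 1-form is a score vector $z$ on $A$, up to an additive constant. Its height is its range, and $\|z\|_{K_A}=\|Q_Az\|$.

### 2.3. A class of lattice-based estimators

Fix a tuning constant $0<\tau\le1$ and start with $A=\{1,\dots,n\}$.

1. If $|A|=h$, stop. Otherwise, for each $j=1,\dots,k$, use the procedure of Section 3 to compute from $Q_A$ a nonzero integer $j$-form $w_j$ on $N_A$ such that
$$|w_j|\le M,\qquad \|w_j\|_{K_A}\le M\|v\|_{K_A}\ \text{ for every integer $j$-form $v$ of height }1.\tag{2}$$

2. For each $j$ and each list $\xi_1,\dots,\xi_j$ of elementary contrasts with $w_j(\xi_1,\dots,\xi_j)\ne0$, form the 1-forms
$$z^{(l)}=w_j(\xi_1,\dots,\xi_{l-1},\,\cdot\,,\xi_{l+1},\dots,\xi_j),\qquad l=1,\dots,j.$$
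Minimize $\|Q_Az\|$ over $z=z^{(1)}+c_2z^{(2)}+\dots+c_jz^{(j)}$ with real $c_l$. Let $\rho_A$ be the least of all these minima, and $z$ a score vector attaining it.

3. If $\rho_A\ge\tau$, stop. Otherwise delete from $A$ an index whose score is farthest from the median of $(z_p)_{p\in A}$, and return to Step 1.

Ties and non-unique minimizers are resolved by a fixed rule that uses only $Q_A$. Let $F$ be the final set, and $\mathrm{Cov}(Y_A)$ the covariance matrix, with divisor $|A|$, of the points indexed by $A$. Define

$$T_k(Y^n)=\frac1{|F|}\sum_{p\in F}Y_p,\qquad V_k(Y^n)=\mathrm{Cov}(Y_F)+\sum_{A\ne F}\Big(\frac{\rho_A}{\tau}\Big)^4\mathrm{Cov}(Y_A),\tag{3}$$

where the last sum runs over the sets visited before $F$. The sets and weights depend on the data only through the matrices $Q_A$, so $(T_k,V_k)$ is affine equivariant.

The method needs a clean sample with no integer structure of its own. With $K_S$ computed from $X^n$, let $\Delta=\Delta(X^n)$ be the largest number in $[0,1]$ such that

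$$\|\omega\|_{K_S}\ge\Delta\,|\omega|\tag{4}$$

whenever $|S|\ge h$, $1\le t\le k$, and $\omega$ is a real linear combination of at most $k+1-t$ integer $t$-forms on $N_S$ of height at most $M$. Let $\sigma^2$ be the least eigenvalue of any of the matrices $|S|\,\mathrm{Cov}(X_S)$, $|S|\ge h$. We say that $X^n$ is in *arithmetically general position* if $\Delta>0$ and $\sigma>0$. For $k=1$, positivity of $\Delta$ means that no affine function takes, on $h$ or more sample points, integer values with range between $1$ and $M$.

**Theorem 2.2.** *Let $n\ge d+k+1$ and let $X^n$ be in arithmetically general position. Let $R\ge\operatorname{diam}X^n$ and $Y^n\in\mathcal N_k(X^n,n-h,R)$, and let $S$ index the unreplaced points. Put*

$$\eta=\min\{\tau,\Delta/2\},\qquad \Lambda=8n^{k/2+1}M(2+R/\sigma)^kR/\Delta .$$

(i) *We have $\|T_k(Y^n)-X_p\|\le\Lambda/\eta$ for all $p\in S$, and the eigenvalues of $V_k(Y^n)$ lie between $\eta^4\sigma^2/n$ and $n\Lambda^2/\eta^2$. Hence $(T_k,V_k)$ attains equality in (1) if $n\ge d+2k$, and $\mathrm{RBP}_k(T_k,X^n)=\lfloor (n+1)/2\rfloor/n$ if $n\ge2(d+k)$.*

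(ii) *If $\tau\le\Delta/2$, no index of $S$ is deleted. In particular, on the clean sample the estimators are the sample mean and covariance matrix. If moreover each replacement point is at distance at least $\ell>\Lambda/\tau$ from $X_S$, then $T_k(Y^n)$ is the mean of $X_S$, and $\|V_k(Y^n)-\mathrm{Cov}(X_S)\|\le n\Lambda^4/(\tau^4\ell^2)$ in operator norm.*

The next result shows that the hypothesis holds almost everywhere, and bounds the constants.

**Theorem 2.3.** *There is an absolute constant $c$ such that the following hold for $n\ge d+k+1$.*

(i) *The samples not in arithmetically general position lie in the zero set of a nonzero polynomial.*

(ii) *Consider samples with integer entries of modulus at most $H$, where $H\ge2$. Those in arithmetically general position have $\min\{\Delta,\sigma\}\ge H^{-n^{ck}}$. If $H\ge2^{n^{ck}}$, the others form a fraction at most $2^{-n}$.*

(iii) *If the $X_i$ are independent, with $E\|X_i\|\le2^n$ and densities bounded by $2^{n^2}$, then $\min\{\Delta,\sigma\}\ge2^{-n^{ck}}$ with probability at least $1-2^{-n}$.*

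Since $\Delta$ is affine invariant, the choice $\tau=2^{-n^{ck}-1}$ makes Theorem 2.2(ii) apply with probability at least $1-2^{-n}$ under every nonsingular normal law.

**Remark 2.1.** One cluster is not the worst case for location and scatter together. At $k=\lfloor (n-d)/2\rfloor$ the optimum (1) equals Davies's value $\lfloor (n-d+1)/2\rfloor/n$. For $d\ge2$ it is strictly higher at every smaller $k$. When $n=5d$, Davies's value is about 40%, while the optimum is that of the univariate median for all $k\le 3d/2$.

**Remark 2.2.** The results are not a recommendation for practice. The bias bounds that follow from Theorems 2.2 and 2.3 are exponential in $n^{O(k)}$. Davis, Díaz and Wang (2021) give evidence that clusters at moderate distance are hard to find when $n$ is proportional to $d$. Data rounded to a few digits are not in arithmetically general position, and we claim nothing for them. For the usual RBP, Theorem 2.2 gives only the lower bound $\min\{k+1,n-h+1\}/n$.

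**Remark 2.3.** Lattice reduction depends on the order of the coordinates, so (3) may depend on the order of the observations. The theorems hold for every order, because $\Delta$ and $\sigma$ are symmetric. One may therefore first sort the data by classical Mahalanobis distance, which removes the dependence whenever these distances are distinct.

## 3. Computing the Lattice-based Estimators

We count additions, subtractions, multiplications, divisions and comparisons of real numbers. Rounding is not a unit operation. It is important that the count not depend on the data. Breakdown concerns arbitrarily distant outliers, and a time budget that grew with their number of digits would eventually pay for exhaustive search.

Let $o=\min A$. A $j$-form on $N_A$ can be written uniquely as

$$w(a_1,\dots,a_j)=\sum_J w_J\det\big[(a_l)_p\big]_{p\in J,\ l\le j},$$

where $J$ runs over the $j$-subsets of $A\setminus\{o\}$ and $w_J$ is the value of $w$ at $(e_p-e_o)_{p\in J}$. Consider a matrix in which each column has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. All its minors are $0$ or $\pm1$. Hence $w$ is integer exactly when all $w_J$ are, and $\max_J|w_J|\le|w|\le\sum_J|w_J|$. By the Cauchy–Binet formula,

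$$\|w\|_{K_A}^2=\sum_{I,J}w_Iw_J\det (Q_A)_{I,J}=\|Gw\|^2,\tag{5}$$

where $G$ has entries $\det(Q_A)_{I,J}$, with $I\subset A$, $J\subset A\setminus\{o\}$ and $|I|=|J|=j$. Thus (2) follows from the next lemma with $\nu=n^k$. The lemma combines the reduction algorithm of Lenstra, Lenstra and Lovász (1982) with the preprocessing of Frank and Tardos (1987).

**Lemma 3.1.** *Given a real matrix $G$ with at most $\nu$ rows and at most $\nu$ columns, one can find deterministically, in $\nu^{O(1)}$ operations, a nonzero integer vector $w$ with $\|w\|_1\le8^\nu$ and $\|Gw\|\le8^\nu\|Gv\|$ for every nonzero $v$ with entries in $\{0,\pm1\}$. For rational $G$ the number of bit operations is polynomial in $\nu$ and the input length.*

The algorithm makes at most $n$ passes. Each computes $Q_A$ and its minors by rational linear algebra, calls Lemma 3.1 $k$ times, and solves at most $kn^{2k}$ least squares problems. Only $\rho_A^2$ is needed, so no square roots occur. Each pass starts from the original data, so bit lengths do not compound. As $d<n$, we obtain the following.

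**Theorem 3.1.** *For every data set with $n\ge d+k+1$, the pair $(T_k,V_k)$ is computed exactly in $n^{O(k)}$ operations, with an absolute constant in the exponent. For rational data and rational $\tau$, the number of bit operations is polynomial in $n^k$ and the input length.*

## Appendix. Proofs

**Proof of Theorem 2.1.** Take $R=\operatorname{diam}X^n$ and $m=\lfloor (n+1)/2\rfloor$. Obtain $Y^n$ by adding $b$ to the first $m$ points. Then $Y^n-b$ arises from $X^n$ by subtracting $b$ from the last $n-m\le m$ points. Both samples belong to $\mathcal N_1(X^n,m,R)$, and $T(Y^n)-T(Y^n-b)=b$ is arbitrary. So $T$ breaks down.

Now take $m=n-d-k\ge k$ and a hyperplane through $X_1,\dots,X_d$. Let $g$ be the affine map that fixes it pointwise and multiplies the normal coordinate by $\varepsilon\in(0,1)$. Obtain $Y^n$ by applying $g$ to the last $m$ points. As $g$ does not increase distances, $Y^n\in\mathcal N_1(X^n,m,R)$. The sample $g^{-1}Y^n$ differs from $X^n$ only in positions $d+1,\dots,d+k$, so it belongs to $\mathcal N_k(X^n,m,R)$. Since $\det V(Y^n)=\varepsilon^2\det V(g^{-1}Y^n)$ and $\varepsilon$ is arbitrary, $V$ breaks down. ∎

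The next two lemmas are set in the situation of Theorem 2.2, with $A\supset S$ and $|A|>h$. Note that $|S|\ge h$, that $K_S$ is the same for $X^n$ and $Y^n$, and that $K_S\subset K_A$. The first lemma says that a small residual makes deletion safe. The second says that a distant cluster forces a small residual.

**Lemma A.1.** *If $\rho_A<\Delta/2$, an index whose score is farthest from the median does not belong to $S$.*

**Proof.** The restriction of $z$ to $N_S$ is a real combination of at most $k$ integer 1-forms of height at most $M$. By (4), the range of $z$ on $S$ is at most $\|z\|_{K_S}/\Delta\le\rho_A/\Delta<1/2$. Since $S$ is a strict majority of $A$, the median lies between the smallest and largest score on $S$. So every score on $S$ is at distance less than $1/2$ from it.

On the other hand $z^{(l)}(\xi_1)=0$ for $l\ge2$, so $z(\xi_1)=w_j(\xi_1,\dots,\xi_j)$ is a nonzero integer. The range of $z$ on $A$ is thus at least $1$, and some score is at distance at least $1/2$ from the median. ∎

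**Lemma A.2.** $\min\{1,\rho_A\}\operatorname{diam}Y_A\le\Lambda$.

**Proof.** If $A=S$, the diameter is at most $R\le\Lambda$. Otherwise $A\setminus S$ is a disjoint union of nonempty groups $C_1,\dots,C_j$, $1\le j\le k$, each of diameter at most $R$. Write $w=w_j$, $K=K_A$ and $Q=Q_A$. Choose $p_0\in S$ and $p_i\in C_i$, and put $g_i=e_{p_i}-e_{p_0}$. By the definition of $\sigma$,

$$\text{every }v\in\mathbb R^d\text{ equals }\sum_pa_pY_p\text{ for some }a\in N_S\text{ with }\|a\|\le\|v\|/\sigma.\tag{6}$$

*(a) Singular values.* Let $\pi$ be the $j\times n$ matrix with rows $1_{C_i}'$. By (6), each $g_i$ differs from an element of $K$ by an element of $N_S$, so $\pi$ maps $K$ onto $\mathbb R^j$. Hence $\pi Q$ has singular values

$$0<\lambda_1\le\dots\le\lambda_j\le\sqrt n .$$

Let $D=\max_i\|Y_{p_i}-Y_{p_0}\|$. Choose a unit vector $u$ such that the vector $\beta$ with entries $u'(Y_{p_i}-Y_{p_0})$ has $\|\beta\|\ge D$. The scores $u'(Y_p-Y_{p_0})$ are annihilated by $Q$, and differ from $\pi'\beta$ by at most $R$ at each $p\in A$. Thus $\lambda_1D\le\|Q\pi'\beta\|\le\sqrt nR$. As $\operatorname{diam}Y_A\le2(D+R)$,

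$$\lambda_1\operatorname{diam}Y_A\le4\sqrt n\,R.\tag{7}$$

The form $w^*(a_1,\dots,a_j)=\det(\pi a_1,\dots,\pi a_j)$ is integer of height 1, by the fact about minors recalled in Section 3. By Cauchy–Binet, $\|w^*\|_K^2=\det(\pi Q\pi')$. So (2) gives

$$\|w\|_K\le M\lambda_1\cdots\lambda_j.\tag{8}$$

Put

$$\varepsilon=Mn^{k/2}(2+R/\sigma)^k\lambda_1/\Delta .$$

In view of (7), it suffices to prove $\min\{1,\rho_A\}\le2\sqrt n\,\varepsilon$. We may therefore assume $\varepsilon<1$.

Let $\theta$ be an eigenvector of $\pi Q\pi'$ for $\lambda_1^2$. Scale it and renumber the groups so that $\theta_1=1=\max_i|\theta_i|$. Then $\|Q\pi'\theta\|\le\sqrt k\,\lambda_1$. For $i\ge2$ put $b_i=g_i-\theta_ig_1$. The vector $\pi b_i$ is orthogonal to $\theta$ and has norm at most $\sqrt2$. We write $b_I$ and $g_I$ for the lists indexed by a set $I$ in increasing order.

*(b) Filling $w$ with contrasts inside the groups.* Let $N_*=N_{C_1}+\dots+N_{C_j}$, so that $N_A\cap\ker\pi=N_S+N_*$. Let $t\ge0$ be maximal such that the form $w(x,\cdot)$ is nonzero for some list $x$ of $t$ elements of $N_S$. For this $t$, let $s\ge0$ be maximal such that $w(x,y,\cdot)$ is nonzero for some such $x$ and some list $y$ of $s$ elements of $N_*$.

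By multilinearity we can fix lists $x^0$ and $y$ of elementary contrasts, each $y_i$ lying within one group, such that

$$\phi=w(x^0,y,\cdot)$$

is a nonzero integer form. Its degree is $r=j-t-s$. For *every* list $x$ of $t$ elements of $N_S$, maximality gives two exact identities:

(M1) $w(x,\cdot)$ vanishes if one of its arguments lies in $N_S$;

(M2) $w(x,y,\cdot)$ vanishes if one of its arguments lies in $N_A\cap\ker\pi$.

*(c) The form $\phi$ is small at the $b_i$.* We claim that

$$|\phi(b_I)|\le\varepsilon\qquad\text{for all }I\subset\{2,\dots,j\}\text{ with }|I|=r.\tag{9}$$

If $r=j$ there is no such $I$. Otherwise fix $I$ and consider the $t$-form $\omega=w(\cdot,y,b_I)$ on $N_S$.

By (6) there are $\tilde y_i\in K$ with $\tilde y_i-y_i\in N_S$ and $\|\tilde y_i\|\le2+R/\sigma$. Let $\tilde b_i=(\pi Q)^+\pi b_i$, where $+$ denotes the Moore–Penrose inverse. Then $\tilde b_i\in K$ and $\pi\tilde b_i=\pi b_i$. On $\theta^\perp$ the map $(\pi Q)^+$ has singular values $1/\lambda_2\ge\dots\ge1/\lambda_j$. So the parallelepiped spanned by $\tilde b_I$ has $r$-dimensional volume at most $2^{r/2}/(\lambda_2\cdots\lambda_{r+1})$.

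Using (M2) and then (M1),

$$\omega(x)=w(x,y,\tilde b_I)=w(x,\tilde y,\tilde b_I).$$

For any list $v$ of vectors in $K$, $\|w(\cdot,v)\|_K$ is at most $\|w\|_K$ times the volume spanned by $v$. To see this, orthonormalize $v$ and extend it to an orthonormal basis of $K$. Since $K_S\subset K$, it follows from (8) that

$$\|\omega\|_{K_S}\le M\lambda_1\cdots\lambda_j\,\frac{(2+R/\sigma)^s\,2^{r/2}}{\lambda_2\cdots\lambda_{r+1}}\le\Delta\varepsilon .$$

When $b_I$ is expanded, terms in which $g_1$ occurs twice vanish. Hence $\omega$ is a real combination of the $r+1$ forms $w(\cdot,y,g_J)$ with $J\subset I\cup\{1\}$ and $|J|=r$. These are integer, have height at most $M$, and number at most $k+1-t$. So (4) gives $|\omega|\le\varepsilon$; for $t=0$ this is immediate from $\Delta\le1$. As $\phi(b_I)=\omega(x^0)$, (9) follows.

*(d) A score vector with small residual.* By (M2), $\phi$ is determined by the integers $\phi(g_J)$, $J\subset\{1,\dots,j\}$, $|J|=r$. Suppose all those with $1\in J$ were zero. Then $\phi(g_I)=\phi(b_I)$ whenever $1\notin I$, and these integers would vanish too, by (9) and $\varepsilon<1$. This contradicts $\phi\ne0$. Therefore $r\ge1$, and for some $J\subset\{2,\dots,j\}$ of size $r-1$ the integer $\kappa=\phi(g_1,g_J)$ satisfies $1\le|\kappa|\le M$.

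Let $\zeta=\phi(\cdot,b_J)$. Then $\zeta(g_1)=\kappa$, and $\zeta(g_i)=\kappa\theta_i+\phi(b_i,b_J)$ for $i\ge2$. The last term is zero if $i\in J$, and otherwise has modulus at most $\varepsilon$ by (9). By (M2), $\zeta$ is represented by the scores equal to $0$ on $S$ and to $\zeta(g_i)$ on $C_i$. Hence

$$\|Q\zeta\|\le|\kappa|\,\|Q\pi'\theta\|+\sqrt n\,\varepsilon\le M\sqrt k\,\lambda_1+\sqrt n\,\varepsilon\le2\sqrt n\,\varepsilon .$$

It remains to see that Step 2 considers $\pm\zeta$. Take the list $\xi=(g_1,g_J,x^0,y)$, for which $w(\xi)=\pm\kappa\neq0$. Expanding $b_J$ writes $\zeta$ as $\phi(\cdot,g_J)$ plus multiples of forms in which one $g_i$, $i\in J$, is replaced by $g_1$. The first term is $\pm z^{(1)}$. Interchanging two arguments shows that each of the other forms is $\pm z^{(l)}$ for some $2\le l\le r$. Thus $\rho_A\le\|Q\zeta\|\le2\sqrt n\,\varepsilon$. ∎

**Proof of Theorem 2.2.** (i) Let $A^*$ be the first visited set with $|A^*|=h$ or $\rho_{A^*}\ge\eta$. It exists, because $F$ qualifies. By Lemma A.1 and induction, $A^*$ and all earlier sets contain $S$. If $|A^*|=h$ then $A^*=S$, and otherwise Lemma A.2 applies. In both cases $\operatorname{diam}Y_{A^*}\le\Lambda/\eta$. Since $F\subset A^*$, the bound on $T_k$ follows.

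The expression (3) for $V_k$ has at most $n$ terms, with weights at most 1, and $\lambda_{\max}(\mathrm{Cov}(Y_A))\le(\operatorname{diam}Y_A)^2$. By Lemma A.2, a set before $A^*$ contributes a term of norm at most $(\rho_A\operatorname{diam}Y_A/\tau)^2\le\Lambda^2/\tau^2$. The other sets lie in $A^*$ and contribute at most $\Lambda^2/\eta^2$ each. For the lower bound, the term of $A^*$ has weight at least $\eta^4$, and $\lambda_{\min}(\mathrm{Cov}(Y_{A^*}))\ge\sigma^2/n$ because $S\subset A^*$.

The sets $\mathcal N_k$ increase with $R$, so $n-h$ replacements cause no breakdown for any $R$. Theorem 2.1 gives the stated equalities, since $h=\lfloor n/2\rfloor+1$ when $n\ge2(d+k)$.

(ii) A deletion requires $\rho_A<\tau\le\Delta/2$, so by Lemma A.1 every visited set contains $S$. Under the last hypothesis, a visited set $A\ne S$ has $|A|>h$ and $\operatorname{diam}Y_A\ge\ell$. Lemma A.2 then gives $\rho_A\le\Lambda/\operatorname{diam}Y_A<\tau$. So the algorithm does not stop at $A$, and the term of $A$ in (3) has norm at most $\Lambda^4/(\tau^4\ell^2)$. Hence $F=S$ and the claims follow. ∎

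**Lemma A.3.** *Let $\Omega$ be an $r$-dimensional space of $t$-forms, $t\ge1$, on a finite-dimensional real vector space. There is a subspace of dimension at most $t+r-1$ on which no nonzero member of $\Omega$ vanishes identically.*

**Proof.** Let $Z(x_1,\dots,x_i)$ consist of the members of $\Omega$ that vanish on the span of $x_1,\dots,x_i$, and let $f(i)$ be its least possible dimension. As $Z$ is the kernel of a matrix with polynomial entries, the minimum is attained on a dense open set. The function $f$ is nonincreasing and $f(t-1)=r$. It suffices to exclude $f(i+1)=f(i)>0$ for $i\ge t-1$, since then $f(t+r-1)=0$.

Suppose this happens. Consider the dense open set of sequences $x_1,\dots,x_{2i+1}$ in which every block of $i$ or $i+1$ consecutive vectors attains the minimum. Nested blocks have nested spaces $Z$ of equal dimension, so all these blocks have the same $Z$. Fix one such sequence and a nonzero $\omega\in Z(x_1,\dots,x_i)$. Then $\omega$ vanishes on the span of $x_{i+1},\dots,x_{2i+1}$, and continues to do so when these $i+1\ge t$ vectors are slightly perturbed. A multilinear function that vanishes on an open set is zero, a contradiction. ∎

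**Proof of Theorem 2.3.** (i) For $|S|\ge h$, let $U$ have rows $(1,X_p')$, $p\in S$, and put $D_S=\det U'U$. This is a nonzero integer polynomial of degree $2d$ in the data, and $D_S=|S|\det(|S|\,\mathrm{Cov}(X_S))$. Where $D_S\ne0$, the nonzero block of $Q_S$ is $I-U(U'U)^{-1}U'$, and the entries of $D_SQ_S$ are integer polynomials of degree at most $2d$.

Take $1\le t\le k$ and linearly independent integer $t$-forms $\omega_1,\dots,\omega_r$ on $N_S$ of height at most $M$, with $1\le r\le k+1-t$. Let $\Gamma$ be their Gram matrix for $\|\cdot\|_{K_S}$. By (5),

$$P=D_S^{\,tr}\det\Gamma$$

is an integer polynomial of degree at most $q=2dk^2$.

It is not the zero polynomial. Indeed $t+r-1\le k\le|S|-1-d$, so the subspace given by Lemma A.3 can be enlarged to a subspace $K\subset N_S$ of dimension $|S|-1-d$. Take as the $d$ data columns a basis of the orthogonal complement of $K$ in $N_S$. Then $D_S\ne0$, $K_S=K$ and $\det\Gamma\ne0$.

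There are at most $2^{n^{O(k)}}$ polynomials $D_S$ and $P$, since each form has at most $n^k$ integer coordinates in $[-M,M]$. If none of them vanishes at $X^n$, then $\sigma>0$, and each of the finitely many $\Gamma$ is positive definite, so $\Delta>0$. Their product is the required polynomial.

(ii) Suppose the entries have modulus at most $H\ge2$ and all the polynomials have modulus at least $\beta\in(0,1]$. Then $D_S\le(nH^2)^{d+1}$, the eigenvalues of $\Gamma$ are at most $kn^kM^2$, and $|\sum c_l\omega_l|^2\le kM^2\sum c_l^2$. Bounding least eigenvalues through determinants gives

$$\Delta^2\ge\beta\,(nH^2)^{-(d+1)k^2}(kn^kM^2)^{-k},\qquad \sigma^2\ge\beta\,n^{-1}(ndH^2)^{-(d-1)}.\tag{10}$$

At an integer sample in arithmetically general position all the polynomials take nonzero integer values, so $\beta=1$ is allowed. This proves the first claim. A nonzero polynomial of degree at most $q$ vanishes on at most a fraction $q/H$ of the grid, by the Schwartz–Zippel lemma. Summing over the polynomials proves the second claim.

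(iii) Let $P$ be any nonzero integer polynomial of degree at most $q$ in independent variables with densities at most 1. Then

$$\Pr(|P|<\varepsilon^q)\le2q\varepsilon,\qquad0<\varepsilon\le1.\tag{11}$$

This is clear for constants. Otherwise let $P$ have degree $a\geq1$ in some variable, with leading coefficient $P_1$, of degree at most $q-a$. If $|P_1|\ge\varepsilon^{q-a}$ and $|P|<\varepsilon^q$, that variable is within $\varepsilon$ of one of $a$ complex roots. This has conditional probability at most $2a\varepsilon$, and induction on the number of variables gives (11).

Take $H=2^{4n}$. By Markov's inequality, $X^n\in[-H,H]^{nd}$ except with probability at most $2^{-n-1}$. On this cube the law of $X^n$ is at most $2^{n^3}(2H)^{nd}$ times the uniform law. Apply (11) to the uniform law and sum over the polynomials. For a suitable $\varepsilon=2^{-n^{O(k)}}$ we lose at most a further $2^{-n-1}$ in probability. Now use (10) with $\beta=\varepsilon^q$. ∎

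**Proof of Lemma 3.1.** We use two polynomial-time algorithms of Lenstra, Lenstra and Lovász (1982, Section 1).

(L1) Given a rational basis of a lattice of rank $N$, one finds a nonzero lattice vector at most $2^{(N-1)/2}$ times as long as a shortest one.

(L2) Given $\alpha\in\mathbb Q^r$ and a rational $0<\delta<1$, one finds an integer $1\le q\le2^{r(r+1)/4}\delta^{-r}$ and $v\in\mathbb Z^r$ with $\|q\alpha-v\|_\infty\le\delta$.

*Passing to an integer matrix.* This is the construction of Frank and Tardos (1987). We recall it to show that it applies to real input. List the entries of $G$ as $a\in\mathbb R^r$, $r\le\nu^2$. Put $L=3\nu^32^\nu$, $B=2^{r^2}(3L)^r$ and $a_1=a$.

While $a_i\ne0$, let $\hat a=a_i/\|a_i\|_\infty$. By bisection, approximate each coordinate of $\hat a$ within $1/(3LB)$ by a dyadic rational. Then (L2), with $\delta=1/(3L)$, gives $1\le q\le B$ and an integer vector $v_i$ such that

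$$a_{i+1}=q\hat a-v_i\quad\text{satisfies}\quad\|a_{i+1}\|_\infty<1/L .$$

In particular $\|v_i\|_\infty\le B$. Coordinates at which $\hat a$ is $0$ or $\pm1$ vanish in $a_{i+1}$, so the process ends within $r$ steps. For rational input, the common denominator of $\hat a$ never increases.

Let $b$ be an integer vector with $\|b\|_1\le L$. Since $|b'a_{i+1}|<1$, the sign of $b'a_i$ is that of $b'v_i$ if the latter is nonzero, and that of $b'a_{i+1}$ otherwise. Also $|b'v_i|\le LB$. Therefore

$$\bar a=\sum_i(LB+1)^{r-i}v_i$$

satisfies $\operatorname{sign}b'\bar a=\operatorname{sign}b'a$ for every such $b$. Let $\bar G$ be the corresponding integer matrix. Its entries have $\nu^{O(1)}$ bits.

*Finding $w$.* Let $N$ be the number of columns, and $\mu$ the minimum of $\|\bar Gv\|$ over nonzero $v\in\{0,\pm1\}^N$. Let $s$ run over the powers of 2 from $2^{-\nu-1}$ up to the first that is at least $\max\{1,\|\bar Ge_1\|\}$. For each $s$ apply (L1) to the lattice $\{(w,\bar Gw/s):w\in\mathbb Z^N\}$, and accept the output if its length is at most $2^\nu$. Every $s\ge\mu$ is accepted, because $2^{(N-1)/2}\sqrt{N+1}\le2^\nu$.

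Return the $w$ from the least accepted $s$. Then $\|w\|_1\le\nu2^\nu\le8^\nu$ and $\|\bar Gw\|\le2^\nu s$. If $\mu>0$, then $\mu\ge1$ and $s\le2\mu$. If $\mu=0$, then $s=2^{-\nu-1}$, and the integer vector $\bar Gw$ is zero. In either case, for all nonzero $v\in\{0,\pm1\}^N$,

$$\|\bar Gw\|_1-\nu2^{\nu+1}\|\bar Gv\|_1\le0.\tag{12}$$

The coordinates of $\bar Gw$ and $\bar Gv$ have the same signs as those of $Gw$ and $Gv$. With these signs fixed, the left side of (12) is $b'\bar a$ for an integer $b$ with $\|b\|_1\le L$, and the same expression for $G$ is $b'a$. So (12) holds for $G$ as well. Finally,

$$\|Gw\|\le\nu^{3/2}2^{\nu+1}\|Gv\|\le8^\nu\|Gv\|.\qquad∎$$
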